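\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\s}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\B}{\mathsf B}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\err}{\mathrm{err}}

\title{Solving Markov Decision Processes in $\widetilde O(|\mathcal S|^2|\mathcal A|)$ Time via\\ Double-Sided Bounds on Value Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any estimate of a value function yields upper and lower bounds on the optimal one, at the price of a single Bellman backup. We show that these bounds can be closed for nearly the same price. Given a discounted Markov decision process, standard or entropy-regularized, our algorithm encloses the optimal value function in intervals of width $\varepsilon$ and returns an $\varepsilon$-optimal policy in time $\tO(|\s|^2|\A|)$. The horizon and the accuracy enter only through logarithms. This time is nearly linear in the size of the transition table, and is optimal up to logarithmic factors. Earlier bounds contain a polynomial in the horizon, a term $|\s|^{2.5}$, or the cost of matrix multiplication. The algorithm rests on new double-sided bounds for differences of values, which we derive by clipping the error of the current estimate.
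\end{abstract}

\section{Introduction}

Computing the optimal value function of a known Markov decision process (MDP) is the basic computational problem of reinforcement learning (RL). Its input is a table of $|\s|^2|\A|$ transition probabilities, and one Bellman backup reads this table once. Value iteration needs about $H=(1-\gamma)^{-1}$ backups, so long horizons are expensive. This is one reason to reuse the solutions of earlier tasks.

Adamczyk, Tiomkin and Kulkarni \cite{ATK} showed that an arbitrary estimate gives double-sided bounds on the optimal soft value function, and they used these bounds to clip the iterates during training. Their bounds cost one backup. However, their width is about $H$ times the spread of the Bellman residual, so they loosen as the horizon grows. That paper ends by proposing iterative procedures that tighten the bounds step by step.

This raises the following question: \emph{how much more does it cost to close the bounds than to compute them once?} We show that a polylogarithmic factor suffices, for every discount factor.

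Our approach is to bound differences of values. Let $h$ be the error of an upper estimate of $V^*$. We prove that when $h$ is clipped to an interval, its Dirichlet energy on the transition graph is at most proportional to the length of the interval. On a well-connected piece of the graph, this bounds the \emph{total} deviation of $h$ from a common level. Two things follow. First, the number of states replaces the horizon as the measure of conditioning, so a first-order method needs only $\tO(|\s|)$ steps. Second, the average of $h$ over $k$ successor states is bounded $k$ times more tightly than a single value, so those $k$ entries of the table need to be read only once every $k$ steps. Each step then costs $\tO(|\s||\A|)$ on average, however dense the table is.

\medskip\noindent\textbf{Main contributions}

\noindent Our results hold for both standard and entropy-regularized RL:
\begin{enumerate}
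\item An algorithm that solves any discounted MDP to high accuracy in time $\tO(|\s|^2|\A|)$, with a lower bound that matches up to logarithmic factors.
\item Double-sided bounds on value differences whose total weighted width has no polynomial dependence on the horizon.
\item An iterative procedure that improves the estimate and the bounds together, without solving linear systems or multiplying matrices.
\end{enumerate}

\section{Preliminaries}

We consider a finite MDP $\langle\s,\A,p,r,\gamma\rangle$ with $n=|\s|\ge2$ states, $m=|\s||\A|$ state-action pairs, rewards in $[0,1]$ and $\gamma\in(0,1)$. Given a prior policy $\pi_0\ge\pi_{\min}>0$ and an inverse temperature $\beta\in(0,\infty]$, the value of a policy is
\[
V^\pi(s)=\E\Big[\sum_{t\ge0}\gamma^t\Big(r(s_t,a_t)-\frac1\beta\ln\frac{\pi(a_t|s_t)}{\pi_0(a_t|s_t)}\Big)\ \Big|\ s_0=s\Big].
\]
Standard RL is the case $\beta=\infty$, where we take $\pi_0$ uniform. The optimal value $V^*\in[0,H]^{\s}$ is the fixed point of
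\[
(\T V)(s)=\max_{\pi(\cdot|s)}\sum_a\pi(a|s)\Big(r(s,a)+\gamma\,\E_{s'\sim p}V(s')-\frac1\beta\ln\frac{\pi(a|s)}{\pi_0(a|s)}\Big),
\]
and $Q^*=r+\gamma\,\E_{s'}V^*(s')$. A maximizing policy is called \emph{greedy} for $V$. The operator $\T$ is monotone and satisfies $\T(V+c)=\T V+\gamma c$, as does the operator of a fixed policy. Hence, for every $V$ and its greedy policy $\pi$,
\begin{equation}\label{eq:basic}
V+H\min(\T V-V)\le V^\pi\le V^*\le V+H\max(\T V-V).
\end{equation}
This is the state-value form of the bounds in \cite{ATK}. We call $V$ an \emph{upper estimate} if $V\ge\T V$, which implies $V\ge V^*$.

It is convenient to view discounting as a transition to an extra state $o$, at which all value functions vanish. For a pair $i=(s,a)$, put $s_i=s$, $q(s'|i)=\gamma p(s'|s,a)$ and $q(o|i)=1-\gamma$. Define
\[
(Dh)_i=\sum_{u\in\s\cup\{o\}}q(u|i)\big(h(s_i)-h(u)\big),\qquad \bar h=\frac1n\sum_{s\in\s}h(s).
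\]
For weights $x\in\mathbb R^m_{\ge0}$, write $x(s)=\sum_ax(s,a)$ and
\[
\Omega_s(x)=\frac1\beta\sum_ax(s,a)\ln\frac{x(s,a)}{x(s)\pi_0(a|s)},\qquad
Z_{V,s}(x)=\sum_ax(s,a)(DV-r)(s,a)+\Omega_s(x).
\]
Let $\Omega=\sum_s\Omega_s\ge0$ and $Z_V=\sum_sZ_{V,s}$. Both are convex and positively homogeneous in $x$. By the definition of $\T$,
\begin{equation}\label{eq:slack}
Z_{V,s}(x)\ge x(s)\,(V-\T V)(s),
\end{equation}
with equality when $x(s,\cdot)$ is proportional to a greedy policy. Thus $V$ is an upper estimate exactly when $Z_V(x)\ge0$ for all $x\ge0$. Also $Z_{V-h}(x)=Z_V(x)-x\cdot Dh$.

Running times count exact operations on real numbers, including $\exp$ and $\ln$. We set
\[
L=2+\ln\frac{mH(1+1/\beta)}{\varepsilon\,\pi_{\min}},
\]
and $\tO(\cdot)$ hides a fixed power of $L$. A positive number is \emph{moderate} if it lies between $e^{-O(L)}$ and $e^{O(L)}$.

\section{Prior Work}

Bounds of the form \eqref{eq:basic} go back to MacQueen \cite{Mac} and Porteus \cite{Por} in the un-regularized case. They were developed for soft value functions and for clipping in \cite{ATK,AMTK}, where the speed-up is shown experimentally. We compare algorithms with proven running times according to (i) their dependence on the horizon, (ii) their dependence on the size of the MDP, and (iii) the class of problems they cover.

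\begin{table}[h]\centering
\begin{tabular}{ll}\toprule
Method & Time, up to logarithmic factors\\\midrule
Value iteration & $|\s|^2|\A|H$\\
Variance-reduced value iteration \cite{SWWY} & $|\s|^2|\A|+|\s||\A|H^3$\\
Truncated variance-reduced value iteration \cite{JKSW} & $|\s|^2|\A|+|\s||\A|H^2$\\
Interior point method \cite{LS,SWWY} & $|\s|^{2.5}|\A|$\\
Robust interior point method \cite{vdB} & $|\s|^2|\A|+|\s|^{2.5}$\\
General linear programming \cite{CLS,TMM} & about $\mathrm{MM}(|\s||\A|)$\\
This work & $|\s|^2|\A|$\\\bottomrule
\end{tabular}
\caption{Solving an un-regularized MDP with a dense table to high accuracy. $\mathrm{MM}(k)$ is the time to multiply two $k\times k$ matrices.}
\end{table}

The first three bounds are nearly linear only for short horizons. Policy iteration is polynomial for a fixed discount factor \cite{Ye}, but can take exponentially many steps in general \cite{Fea,ZY}. The bounds that are logarithmic in $H$ come from general linear programming, which Littman, Dean and Kaelbling \cite{LDK} noted makes little use of the structure of an MDP. Among these, the bound of \cite{vdB} is nearly linear when $|\A|\ge\sqrt{|\s|}$. We remove this restriction. With a constant number of actions, our bound replaces matrix multiplication time by $|\s|^2$. For $|\A|=|\s|^c$ with $0<c<1/2$, the gain is polynomial even if matrices can be multiplied in quadratic time.

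Two special cases were already known to be easier. A fixed policy can be evaluated in nearly linear time with a directed Laplacian solver \cite{CKK}. Linear programs with two variables per inequality, which include deterministic MDPs, can be solved in nearly linear time when moderately dense \cite{JKLS}. The latter work also uses expander decompositions.

Our proof borrows several ideas. The clipping lemma is a discrete form of Tanaka's formula and of Stampacchia's truncation argument \cite{Sta}. We use the expander decomposition of \cite{SW}. Lemma~\ref{lem:frame} is essentially known from work on transshipment (see \cite{RGHZL}), and we build it from the sparse covers of \cite{AP}. Our game solver combines mirror prox \cite{Nem} with Sherman's regularizer \cite{She}, analyzed in the style of \cite{CST}. Its use of several time scales follows mirror-prox sliding \cite{LO} and the multi-point proximal method of \cite{KOS}. Scanning most edges of a dense graph only rarely is familiar from flow algorithms \cite{BBST}, and lowering a bonus on pairs already covered resembles policy-cover methods \cite{AHKS}. The new ingredients are the bounds of Theorem~\ref{thm:stars} and the procedure that maintains them.

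\section{Results}

We first state the main result and then the three components of the algorithm. All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given an MDP with any $\gamma\in(0,1)$ and $\beta\in(0,\infty]$, and any $\varepsilon\in(0,1)$, runs in expected time $\tO(|\s|^2|\A|)$ and returns $V$, $Q$ and a policy $\pi$ such that
\[
V-\varepsilon\le V^\pi\le V^*\le V,\qquad Q-\varepsilon\le Q^*\le Q .
\]
\end{theorem}

The running time cannot be improved by more than logarithmic factors.

\begin{proposition}\label{prop:lower}
Let $\gamma=1/2$, $\beta\in(0,\infty]$ and $\varepsilon\le1/n$, with $n$ divisible by $3$. Suppose that an algorithm, on every such MDP, encloses $Q^*$ in intervals of width $\varepsilon$ with probability at least $2/3$. Then on some input it reads at least $|\s|^2|\A|/27$ entries of $p$ in expectation.
\end{proposition}

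\subsection{Double-Sided Bounds on Value Differences}

The following inequality applies to the unknown error of an upper estimate.

\begin{lemma}[Clipping]\label{lem:clip}
Let $V$ be an upper estimate and $h=V-V^*$. Let $x\ge0$ and $E>0$ satisfy
\begin{equation}\label{eq:test}
Z_V(x)\le E,\qquad -x\cdot D(\varphi\circ h)\le E\quad\text{for all $1$-Lipschitz $\varphi$ with }\varphi(0)=0 .
\end{equation}
Let $\tilde h$ be $h$ clipped, on $\s\cup\{o\}$, to any interval of length $t>0$. Then
\[
\sum_{i,u}x_i\,q(u|i)\big(\tilde h(s_i)-\tilde h(u)\big)^2\le4Et .
\]
\end{lemma}

For example, the discounted occupancy measure of a policy $\pi$ from the uniform start satisfies \eqref{eq:test} with $E$ equal to the mean of $V-V^\pi$. The algorithm will use weights that are only approximate occupancy measures. We record the resulting bounds in the following form.

\begin{definition}[Stars]
A \emph{star} $C$ consists of a hub $c$, a nonempty set of leaves in $(\s\cup\{o\})\setminus\{c\}$, and a length $\ell_C(u)>0$ for each leaf $u$. The hub is either $o$ or a new node belonging only to $C$. For a function $h$ on states and hubs with $h(o)=0$, put
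\[
(\partial h)_{C,u}=\frac{h(u)-h(c)}{\ell_C(u)} .
\]
A function on $\s$ \emph{obeys} a family $\C$ of stars if it extends to the hubs so that $\sum_u|(\partial h)_{C,u}|\le1$ for every $C\in\C$.
\end{definition}

A star confines each $h(u)$ to the interval $h(c)\pm\ell_C(u)$. It also says that only a few leaves can be near the ends of their intervals at once.

\begin{definition}[Widths]
A \emph{block of width $\lambda$} is a vector supported on $k\ge1$ coordinates of one star, with entries at most $\lambda/k$ in absolute value. A \emph{representation with widths} $\lambda\in\mathbb R^m_{>0}$ is a matrix $W$ such that $Dh=W\partial h$ for all $h$, and whose $i$th row is a sum of at most $\Gamma$ blocks of width $\lambda_i$. Here $\Gamma=O(L^3)$ is fixed by the next theorem.
\end{definition}

\begin{theorem}\label{thm:stars}
Given $E>0$ and weights $0<x_i\le e^{O(L)}$, one can construct in time $\tO(mn)$, with high probability, a family of stars and a representation with widths $\lambda$ such that:
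\begin{enumerate}
\item[(a)] the family has $O(nL^2)$ leaves in total, and each $\ell_C(u)/E$ is moderate;
\item[(b)] $x\cdot\lambda\le K_0\,nE$, where $1\le K_0=O(L^9)$;
\item[(c)] for every upper estimate $V$, the error $h=V-V^*$ obeys the family whenever $\bar h\le E$ and \eqref{eq:test} holds.
\end{enumerate}
\end{theorem}

The construction does not depend on $V$. The factor $n$ in (b) takes the place of the factor $H$ in \eqref{eq:basic}.

\subsection{Optimizing Within the Bounds}

Join each hub to its leaves by edges of the given lengths. A function that obeys the stars is $1$-Lipschitz on this graph. Such functions can be parametrized by a box.

\begin{lemma}\label{lem:frame}
Given a connected graph with $\tO(n)$ edges of moderate length, one can compute in time $\tO(n^2)$ a vector $F_u$ with $O(L^3)$ nonzero entries for each node $u$, such that
\begin{enumerate}
\item[(a)] $\|F_u-F_{u'}\|_1\le O(L^3)\operatorname{dist}(u,u')$;
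\item[(b)] for every $1$-Lipschitz $h$ there is $g$ with $\|g\|_\infty\le1$ and $h(u)-h(u')=(F_u-F_{u'})\cdot g$ for all $u,u'$.
\end{enumerate}
\end{lemma}

The search for a better estimate will be a game of the following kind. The minimizer chooses $\alpha$ in a probability simplex whose indices include the $m$ pairs. The maximizer chooses $y=(y_I)$, divided into groups $I$ of at most $n+1$ coordinates, subject to
\[
\|y_I\|\le1,\qquad\text{where }\|\cdot\|\text{ is the }\ell_{1+\kappa}\text{ norm and }\kappa=1/\ln(n+1).
\]
Note that $\|y_I\|\le\|y_I\|_1\le e\|y_I\|$. The payoff is
\[
\Phi(\alpha,y)=\alpha^\top My+c'\cdot y+c\cdot\alpha+\eta\sum_i\alpha_i\ln\alpha_i+\Omega(\omega\alpha),
\]
where $0\le\eta\le1$ and $\omega\alpha$ is the vector $(\omega_i\alpha_i)$ indexed by the pairs. Blocks are defined as above, with groups in place of stars.

\begin{theorem}\label{thm:game}
Suppose that $\alpha$ and $y$ have dimension $\tO(m)$, and that each row of $M$ is given as a sum of $\tO(1)$ blocks of width $\rho\ge n$. Let $\xi\in(0,1)$. Assume that $\rho$, $\xi$ and the $\omega_i$ are moderate, and that $\|c\|_\infty,\|c'\|_\infty\le e^{O(L)}$. Then in time $\tO(m\rho/\xi)$ one can find $\alpha>0$ and $y$ with
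\[
\max_{y'}\Phi(\alpha,y')-\min_{\alpha'}\Phi(\alpha',y)\le\xi .
\]
\end{theorem}

The matrix $M$ may have about $mn$ nonzero entries. For $\rho=\tO(n)$ and $1/\xi=\tO(1)$, the whole game therefore costs no more than $\tO(1)$ dense matrix-vector products.

\subsection{Tightening the Bounds}

Let $K=10^4K_0$. The algorithm runs in phases. It maintains an estimate $V$, a number $G$, margins $z\in\mathbb R^m_{>0}$, a family $\C$, and a representation $W$ with widths $\lambda$. Writing $h=V-V^*$, the invariant is
\begin{equation}\label{eq:inv}
Z_V(x)\ge x\cdot z\ \text{ for all }x\ge0,\qquad \bar h\le G,\qquad h\text{ obeys }\C,\qquad \lambda\le Kn\,z .
\end{equation}
The first condition says that $V$ remains an upper estimate when $z$ is added to the rewards.

A phase begins by adding the star $C_0$ with hub $o$, leaves $\s$ and lengths $nG$. The error obeys it because $h\ge0$ and $\bar h\le G$. We then apply Lemma~\ref{lem:frame} to the graph of $\C$ and set up a game.

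The maximizer chooses $(y,g)$, where $y$ has one group for each star and each coordinate of $g$ is its own group. Put
\[
\hat h(u)=(F_u-F_o)\cdot g,\qquad \err=y-\partial\hat h,\qquad Y=\sum_sy_{C_0,s}.
\]
The minimizer has one index for each pair, two indices $(C,u,\pm)$ for each leaf of each star, and one idle index. Let $m'$ be their total number, and put $x_i=12G\alpha_i/z_i$ for each pair $i$. For a bonus $0\le b\le6z$, the payoff is
\begin{equation}\label{eq:game}
\Phi_b=Y+\frac{Z_V(x)-x\cdot b-x\cdot Wy}{G}+12\Gamma Kn\sum_{C,u}(\alpha_{C,u,+}-\alpha_{C,u,-})\,\err_{C,u}+\eta\sum_j\alpha_j\ln\alpha_j ,
\end{equation}
where the last sum runs over all indices. We take $\eta=1/(16\ln m')$ and $\xi=\eta/(16\cdot1152^2)$. The phase continues as follows.

\begin{enumerate}
\item Set $W^+=3W$ and $\lambda^+=3\lambda$.
\item Set $b=2\lambda^+/(Kn)$ and solve \eqref{eq:game} to accuracy $\xi$, obtaining $x$ and $\hat h$.
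\item If $x\cdot b>G/8$, apply Theorem~\ref{thm:stars} to $x$ with $E=228G$, and set its stars aside. Wherever its width is smaller than $\lambda_i^+$, let its row and width replace those of $W^+$ and $\lambda^+$. Return to step 2. Only the bonus changes in the game.
\item Otherwise set $V^+=V-\hat h/2$, $z^+=z/4+b/2$ and $G^+=3G/4$. Form $\C^+$ by tripling all lengths in $\C$ and adding the stars set aside.
\end{enumerate}

\begin{theorem}\label{thm:phase}
Suppose that \eqref{eq:inv} holds, that $\C$ has $\tO(n)$ leaves, and that $G$, the $z_i$ and all lengths are moderate. With high probability, the phase solves $O(\ln m')$ games, takes time $\tO(mn)$, and returns $(V^+,G^+,z^+,\C^+,W^+,\lambda^+)$ satisfying \eqref{eq:inv}.
\end{theorem}

Theorem~\ref{thm:main} follows by running $O(L)$ phases from a constant estimate.

\section{Applications}

\subsection{Transfer and Composition}

Exact composition rules are known only for special rewards and dynamics. For other compositions, \cite{ATK} uses the Bellman residual to bound the error of the composed estimate. With a dense model, Theorem~\ref{thm:main} solves the composite task for a polylogarithmic multiple of the cost of forming that residual. This holds for any composition of the rewards, after rescaling to $[0,1]$, and for any stochastic dynamics.

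The lower bound limits what prior knowledge can add. In the proof of Proposition~\ref{prop:lower}, the algorithm may be given the table and the exact solution of a task that differs from the target in at most two entries. So when the dynamics may have changed, even such a prior saves at most a polylogarithmic factor in the worst case.

\subsection{Average-Reward Problems}

Since the horizon costs only logarithms, we can let $\gamma$ approach $1$. Let $\T_1$ denote $\T$ with $\gamma=1$. The following uses the usual reduction to a discounted problem (see, e.g., \cite{WWY}).

\begin{corollary}\label{cor:avg}
Suppose that $\T_1w=w+\varrho^*$ for a constant $\varrho^*$ and some $w:\s\to[0,B]$, where only $B$ is known. A policy with long-run average (regularized) reward at least $\varrho^*-\varepsilon$ from every state can be found in expected time $\tO(|\s|^2|\A|)$, with $H=(B+1)/\varepsilon$ inside the logarithms.
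\end{corollary}

\section{Discussion}

We have shown that a tabular MDP can be solved to high accuracy in about the time needed to read its transition table, with or without entropy regularization. The double-sided bounds do the work of a preconditioner. They set the geometry of the search, and they determine how often each entry of the table must be read.

The result is theoretical. We have not optimized the constants or the power of $L$, both of which are large. We count exact arithmetic operations and do not analyze rounding errors. The dependence on $\ln H$ and $\ln(1/\varepsilon)$ also means that the algorithm is not strongly polynomial.

Two questions remain. For sparse tables, our bound is not nearly linear in the number of nonzero entries, and we do not know whether such a bound is possible. It would also be of interest to estimate the stars from sampled transitions, and to clip value differences during training as \cite{ATK} clips values.

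\appendix
\section*{Technical Appendix}
\subsection*{Proofs of the Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:clip} (energy of the clipped error)]
Let the interval be $[c,c+t]$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(a)=\min\{1,\max\{0,(a-c)/t\}\}$. Then $\varphi$ is convex and $1$-Lipschitz, and $\varphi'$ is $(1/t)$-Lipschitz. Hence
\[
\varphi(a')-\varphi(a)-\varphi'(a)(a'-a)\ge\frac t2\big(\varphi'(a')-\varphi'(a)\big)^2 .
\]
Take $a=h(s_i)$ and $a'=h(u)$, multiply by $x_iq(u|i)$, and sum. This gives
\[
\frac1{2t}\sum_{i,u}x_iq(u|i)\big(\tilde h(s_i)-\tilde h(u)\big)^2\le-x\cdot D(\varphi\circ h)+\sum_s\varphi'(h(s))\big(Z_{V,s}(x)-Z_{V^*,s}(x)\big).
\]
By \eqref{eq:slack}, both $Z_{V,s}(x)$ and $Z_{V^*,s}(x)$ are nonnegative. Since $0\le\varphi'\le1$, the right side is at most $E+Z_V(x)\le2E$.
\end{proof}

The next proof uses two known facts. The volume of a set of nodes is the sum of its degrees. A graph has conductance at least $\phi$ if every cut has at least $\phi$ times as many edges as the smaller of its two volumes.

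\medskip\noindent\textbf{Cheeger's inequality.} In such a graph, if $f\ge0$ is supported on at most half of the volume, then $\sum_{\text{edges }uu'}(f(u)-f(u'))^2\ge\frac{\phi^2}2\sum_u\deg(u)f(u)^2$.

\medskip\noindent\textbf{Expander decomposition \cite{SW}.} Given a graph with $k$ edges and $\phi\in(0,1)$, one can partition its nodes in time $O(k\log^4k/\phi)$ so that, with high probability, each part induces a graph of conductance at least $\phi$ and $O(\phi k\log^3k)$ edges join different parts.

\medskip
For a multigraph, we first subdivide every edge, and keep an original edge when both halves lie inside one part. A cut of the kept edges extends to a cut of that part with the same size and no smaller volumes, so the conductance bound persists. For a small graph, we run the algorithm on enough disjoint copies to have $mnL$ edges, and use the copy with the fewest cut edges. Each call then fails with probability $(mnL)^{-c}$, for a constant $c$ of our choice.

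\begin{proof}[Proof of Theorem~\ref{thm:stars} (construction of the stars)]
For each pair $i$ and each $u\ne s_i$ in $\s\cup\{o\}$, form an undirected edge between $s_i$ and $u$ with weight $x_iq(u|i)$. Call it \emph{light} if its weight is below $1/(mn^2)$, and \emph{heavy} otherwise.

\emph{The stars.} Divide the heavy edges into $O(L)$ classes with weights in $[w,2w)$. In each class, ignore the weights and apply the decomposition with $1/\phi=O(L^3)$, chosen so that at least half of the edges are kept. Repeat on the remaining edges. In time $\tO(mn)$, this partitions the heavy edges into multigraphs $X$ of conductance at least $\phi$, and each node lies in $O(L^2)$ of them.

Let $X$ have class weight $w$ and degrees $d_X\ge1$. Create a star with a new hub, the nodes of $X$ as leaves, and lengths
\[
\ell_X(u)=\frac{\Lambda E}{w\,d_X(u)},\qquad \Lambda=16\phi^{-2}\big(1+\ln(2mn)\big)=O(L^7).
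\]
Add one more star with hub $o$, leaves $\s$ and lengths $nE$. Part (a) is immediate.

\emph{Part (c).} The last star is obeyed because $h\ge0$ and $\bar h\le E$. For the star of $X$, give the hub a $d_X$-weighted median $c$ of $h$. Clip $h$ to $[c,c+t]$ and subtract $c$. The result is supported on at most half of the volume of $X$, and equals $t$ where $h\ge c+t$. Cheeger's inequality and Lemma~\ref{lem:clip} give
\[
w\,\frac{\phi^2}2\,t^2\operatorname{vol}\{h\ge c+t\}\le4Et .
\]
The same argument applies below $c$, so
\[
\operatorname{vol}\{|h-c|\ge t\}\le\frac{16E}{w\phi^2t}\qquad\text{for all }t>0 .
\]
List the nodes $u_1,u_2,\dots$ of $X$ in decreasing order of $|h-c|$, and let $v_j=d_X(u_1)+\dots+d_X(u_j)$. Then $|h(u_j)-c|\le16E/(w\phi^2v_j)$. Since $\sum_jd_X(u_j)/v_j\le1+\ln(2mn)$, we obtain
\[
\sum_ud_X(u)\,|h(u)-c|\le\Lambda E/w .
\]
This says that $h$ obeys the star.

\emph{Part (b).} Express each term $q(u|i)(h(s_i)-h(u))$ of $(Dh)_i$ through the star of its edge. A heavy edge in $X$ contributes
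\[
q(u|i)\big(\ell_X(s_i)(\partial h)_{X,s_i}-\ell_X(u)(\partial h)_{X,u}\big).
\]
As $q(u|i)<2w/x_i$, the two coefficients have magnitude at most $2\Lambda E/(x_id_X(s_i))$ and $2\Lambda E/(x_id_X(u))$. For each $X$, merge the coefficients at $s_i$ into a block with one entry. Divide the other coefficients into $O(L)$ blocks, within which $d_X(u)$ varies by at most a factor $2$.

Light edges use the last star. They give a block with one entry at $s_i$ and a block with at most $n$ entries. Both have width at most $n\cdot nE/(mn^2x_i)=E/(mx_i)$.

Row $i$ therefore has $O(L^3)$ blocks, all of width
\[
\lambda_i=\frac1{x_i}\bigg[\frac Em+4\Lambda E\sum_{u:\,(i,u)\text{ heavy}}\Big(\frac1{d_X(s_i)}+\frac1{d_X(u)}\Big)\bigg],
\]
where $X$ is the multigraph containing the edge $(i,u)$. Summed over all edges of $X$, the expression in parentheses equals the number of nodes of $X$. Hence $x\cdot\lambda\le E+4\Lambda E\cdot O(nL^2)$.
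\end{proof}

\subsection*{Proofs for the Optimization Step}

\begin{proof}[Proof of Lemma~\ref{lem:frame} (parametrizing Lipschitz functions)]
Compute all distances with Dijkstra's algorithm, in time $\tO(n^2)$.

For each radius $t$ there is a cover by sets of diameter $O(tL)$, such that every ball of radius $t$ lies in some set and every node lies in $O(L)$ sets \cite{AP}. We recall the construction. In one pass, let $U$ initially contain the nodes whose balls are not yet covered. Pick $u\in U$, let $U_k$ be the nodes of $U$ within distance $2tk$ of $u$, and take the least $k\ge0$ with $|U_{k+1}|\le2|U_k|$. Then $k=O(L)$. Output the $t$-neighborhood of $U_k$, delete $U_{k+1}$ from $U$, and repeat until $U$ is empty. The sets from one pass are disjoint and serve at least half of the remaining nodes. So $O(L)$ passes suffice, taking time $\tO(n^2)$.

For a set $X$ of the cover, let $\nu_X(u)$ be proportional to $\min\{t,\operatorname{dist}(u,X^c)\}$, normalized so that $\sum_X\nu_X(u)=1$. Before normalization these functions are $1$-Lipschitz and sum to at least $t$. Therefore
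\begin{equation}\label{eq:pou}
\sum_X|\nu_X(u)-\nu_X(u')|\le O(L)\operatorname{dist}(u,u')/t .
\end{equation}

Use $O(L)$ radii $t_j=2^jt_0$. Choose the first so small that all sets are singletons, and the last so large that the cover is a single set. Fix a node $u_X$ in each set, and let $h_j(u)=\sum_X\nu_X(u)h(u_X)$, summed over the $j$th cover. Then $h_0=h$, the last $h_j$ is constant, and
\[
h_j(u)-h_{j+1}(u)=\sum_{X,X'}\nu_X(u)\nu_{X'}(u)\big(h(u_X)-h(u_{X'})\big).
\]
Here $X$ and $X'$ range over intersecting sets of covers $j$ and $j+1$, so $\operatorname{dist}(u_X,u_{X'})=O(t_jL)$. Define
\[
F_u(j,X,X')=\operatorname{dist}(u_X,u_{X'})\,\nu_X(u)\nu_{X'}(u).
\]
Each $F_u$ has $O(L^3)$ nonzero entries. Summing over $j$ gives (b), with $g(j,X,X')$ the difference quotient of $h$ between $u_X$ and $u_{X'}$, or $0$ if these coincide. By \eqref{eq:pou}, each $j$ contributes $O(L^2)\operatorname{dist}(u,u')$ to $\|F_u-F_{u'}\|_1$, which gives (a).
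\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game} (solving the game)]
Let $\Gamma'=\tO(1)$ bound the number of blocks in a row. In a sum over blocks, $i$ and $I$ denote the row and the group of the block. The function $\psi=\frac12\|\cdot\|^2$ is $\kappa$-strongly convex with respect to $\|\cdot\|$, and its gradient has dual norm at most $1$ on the unit ball. For $w=(\alpha,y)$, define
\[
R(w)=\sum_{\rm blocks}\alpha_i\psi(y_I)+N\sum_i\alpha_i\ln\alpha_i,\qquad N=8\Gamma'/\kappa,
\]
and $\B(w,w')=R(w')-R(w)-\langle\nabla R(w),w'-w\rangle$.

\medskip\emph{Step 1: a lower bound on $\B$.} Put $\sigma_i=|\sqrt{\alpha_i}-\sqrt{\alpha_i'}|$ and $\delta_I=\|y_I-y_I'\|\le2$. We have
\begin{equation}\label{eq:hel}
|\alpha_i-\alpha_i'|=2\sigma_i\sqrt{\min(\alpha_i,\alpha_i')}+\sigma_i^2 .
\end{equation}
The contribution of one block to $\B(w,w')$ is
\[
\alpha_i'\big[\psi(y_I')-\psi(y_I)-\langle\nabla\psi(y_I),y_I'-y_I\rangle\big]+(\alpha_i'-\alpha_i)\langle\nabla\psi(y_I),y_I'-y_I\rangle .
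\]
By \eqref{eq:hel}, this is at least
\[
\frac\kappa2\alpha_i'\delta_I^2-2\sqrt{\alpha_i'}\,\sigma_i\delta_I-2\sigma_i^2\ \ge\ \frac\kappa4\alpha_i'\delta_I^2-\frac6\kappa\sigma_i^2 .
\]
The entropy contributes $N\,\mathrm{KL}(\alpha'\|\alpha)\ge N\sum_i\sigma_i^2$, which is at least $8\sigma_i^2/\kappa$ per block. Since $\alpha_i\delta_I^2\le2\alpha_i'\delta_I^2+8\sigma_i^2$, we get
\begin{equation}\label{eq:breg}
\B(w,w')\ge\frac\kappa{12}\sum_{\rm blocks}\big[(\alpha_i+\alpha_i')\delta_I^2+\sigma_i^2\big].
\end{equation}
In particular, $R$ is convex.

\medskip\emph{Step 2: splitting by block size.} Write $M=\sum_{j=0}^JM_j$, where $M_j$ contains the blocks with between $2^j$ and $2^{j+1}-1$ entries, and $2^J\le n+1$. Let $A_j(w)=(M_jy,-M_j^\top\alpha)$. For three points $w,w',w''$,
\[
\langle A_j(w)-A_j(w'),w-w''\rangle=(\alpha-\alpha'')^\top M_j(y-y')-(\alpha-\alpha')^\top M_j(y-y'').
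\]
Let $\sigma',\delta'$ refer to the points $w,w'$, and $\sigma'',\delta''$ to the points $w,w''$. A block of $M_j$ applied to $y-y'$ has magnitude at most $e\rho2^{-j}\delta_I'$. By \eqref{eq:hel}, $|\alpha_i-\alpha_i''|\delta_I'\le\alpha_i(\delta_I')^2+3(\sigma_i'')^2$. The second term is bounded in the same way. Since $36e<100$, inequality \eqref{eq:breg} gives
\begin{equation}\label{eq:rel}
\langle A_j(w)-A_j(w'),w-w''\rangle\le\mu_j\big[\B(w',w)+\B(w,w'')\big],\qquad \mu_j=\frac{100\rho}{\kappa2^j}.
\end{equation}

\medskip\emph{Step 3: the iteration.} Let $\chi(w)=c\cdot\alpha+\eta\sum_i\alpha_i\ln\alpha_i+\Omega(\omega\alpha)-c'\cdot y$. We run $T$ steps, where $T$ is a multiple of $2^J$. Level $j$ divides time into epochs of $2^j$ steps. It keeps an anchor $a_j$, initially $w_0=(\text{uniform},0)$. At step $t$, let
\[
w_t=\arg\min_w\ \chi(w)+\sum_j\big[\langle A_j(a_j),w\rangle+\mu_j\B(a_j,w)\big].
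\]
When an epoch of level $j$ ends, replace $a_j$ by
\[
a_j^+=\arg\min_w\sum_{t\in\text{epoch}}\big[\langle A_j(w_t)-A_j(a_j),w\rangle+\mu_j\B(w_t,w)\big].
\]
For every feasible $w'=(\alpha',y')$, the first-order optimality conditions give
\begin{align*}
\chi(w_t)-\chi(w')+\sum_j\langle A_j(a_j),w_t-w'\rangle&\le\sum_j\mu_j\big[\B(a_j,w')-\B(w_t,w')-\B(a_j,w_t)\big],\\
\sum_{t\in\text{epoch}}\langle A_j(w_t)-A_j(a_j),a_j^+-w'\rangle&\le\mu_j\sum_{t\in\text{epoch}}\big[\B(w_t,w')-\B(a_j^+,w')-\B(w_t,a_j^+)\big].
\end{align*}
Add these over all steps and epochs, together with \eqref{eq:rel} for each triple $(w_t,a_j,a_j^+)$. On the left, step $t$ contributes
\[
\chi(w_t)-\chi(w')+\sum_j\langle A_j(w_t),w_t-w'\rangle=\Phi(\alpha_t,y')-\Phi(\alpha',y_t).
\]
On the right, an epoch of level $j$ contributes $2^j\mu_j[\B(a_j,w')-\B(a_j^+,w')]$, and these terms telescope. Hence
\[
\frac1T\sum_t\big[\Phi(\alpha_t,y')-\Phi(\alpha',y_t)\big]\le\frac{100\rho(J+1)}{\kappa T}\,\B(w_0,w').
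\]
Here $\B(w_0,w')=R(w')-R(w_0)=\tO(1)$. So $T=\tO(\rho/\xi)$ makes the right side at most $\xi/2$. Since $\Phi$ is convex in $\alpha$ and affine in $y$, the same bound holds for the average of the $w_t$.

Because $A_j$ is linear, an epoch of level $j$ needs only two products, $A_j(a_j)$ and $A_j(\sum_tw_t)$. These cost $\tO(2^jm)$, which is $\tO(m)$ per step. The Bregman terms need only running sums of $\nabla R$. It remains to carry out each minimization in time $\tO(m)$.

\medskip\emph{Step 4: the minimizations.} After division by the total weight of $R$, each objective has the form
\[
P\cdot\alpha+P'\cdot y+\sum_Is_I(\alpha)\psi(y_I)+N'\sum_i\alpha_i\ln\alpha_i+\Omega(\omega'\alpha).
\]
Here $N'\ge N$, and $s_I(\alpha)$ is the sum of $\alpha_i$ over the blocks in group $I$. The last term is absent for anchors. Put $\mu=\sum_j\mu_j$ and $\zeta=\xi/(32\mu)$. We will find a point that satisfies the optimality conditions exactly after a change of at most $4\zeta$ in each entry of $P$. Such changes add at most $16\mu\zeta=\xi/2$ to the bound of Step 3.

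For fixed $\alpha$, the best $y_I$ points along the unit vector dual to $-P_I'$ and has norm $\min\{1,\|P_I'\|_*/s_I(\alpha)\}$. (A group that meets no block has a linear objective and does not affect $\alpha$.) Thus $\psi(y_I)$ is $1$-Lipschitz in $\ln s_I(\alpha)$. Let $U_i(\alpha)\in[0,\Gamma']$ be the sum of these values $\psi(y_I)$ over the blocks of row $i$. Then
\begin{equation}\label{eq:U}
\|U(\alpha)-U(\alpha')\|_\infty\le\Gamma'\|\ln\alpha-\ln\alpha'\|_\infty .
\end{equation}

For fixed $y$, put $\tilde P=P+U$. Let $\tau_s=\ln\sum_a\omega'_{s,a}\alpha_{s,a}$ and $\pi_i=\omega_i'\alpha_ie^{-\tau_{s_i}}$. The optimality condition is that
\begin{equation}\label{eq:stat}
\tilde P_i+N'\ln\alpha_i+\frac{\omega_i'}\beta\ln\frac{\pi_i}{\pi_{0,i}}
\end{equation}
does not depend on $i$. Scaling $\alpha$ shifts \eqref{eq:stat} by a constant, so we may set it to zero and normalize afterwards. Where the last term is absent, $\ln\alpha_i=-\tilde P_i/N'$. Otherwise, with $\theta_i=N'/(N'+\omega_i'/\beta)$,
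\[
\ln\alpha_i=-\theta_i\tilde P_i/N'+(1-\theta_i)\big(\tau_{s_i}+\ln(\pi_{0,i}/\omega_i')\big).
\]
The requirement $\sum_a\pi_{s,a}=1$ then reads $\sum_a\exp(k_{s,a}-\theta_{s,a}\tau_s)=1$ for known numbers $k_i$, and it has a unique root $\tau_s$.

The resulting map from $-\tilde P/N'$ to $\ln\alpha$ is monotone and commutes with adding constants. It is therefore $1$-Lipschitz in $\|\cdot\|_\infty$, and $2$-Lipschitz after normalization. We find each $\tau_s$ by bisection, accurately enough to change \eqref{eq:stat} by at most $\zeta$. An error of $\zeta\beta/\max_i\omega_i'$ in $\tau_s$ suffices.

Now alternate the two minimizations. By \eqref{eq:U} and $2\Gamma'/N'\le1/4$, successive vectors $U$ satisfy
\[
\|U^{k+1}-U^k\|_\infty\le\tfrac14\big(\|U^k-U^{k-1}\|_\infty+2\zeta\big).
\]
After $O(L)$ alternations this difference is at most $\zeta$. The current $\alpha$ and its best $y$ are then the required point.

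Finally we bound the range of the bisection. The root satisfies $|\tau_s|\le\max_i(|k_i|+\ln m)/\theta_i$, so $O(L)$ bisection steps suffice if $\|P\|_\infty\le e^{O(L)}$. When \eqref{eq:stat} vanishes, $\pi_i\le1$ gives $\ln\alpha_i\ge-\tilde P_i/N'-e^{O(L)}$. The most likely action at a state has $\pi_i\ge1/m$, so for it $\ln\alpha_i\le-\tilde P_i/N'+e^{O(L)}$. At the other actions of that state, $\ln\alpha$ is larger by at most $O(L)$. Writing $\operatorname{osc}$ for maximum minus minimum, we get
\[
\operatorname{osc}(\ln\alpha)\le\operatorname{osc}(P)/N'+e^{O(L)} .
\]
The vector $P$ equals $-N$ times a convex combination of earlier vectors $\ln\alpha$, plus terms of size $e^{O(L)}$. So the oscillation grows by at most $e^{O(L)}$ per minimization. There are $e^{O(L)}$ minimizations, and hence $\|P\|_\infty\le e^{O(L)}$ throughout.
\end{proof}

\subsection*{Proofs for the Full Algorithm}

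\begin{proof}[Proof of Theorem~\ref{thm:phase} (one phase)]
We assume that all calls to Theorem~\ref{thm:stars} succeed. Throughout the phase $\lambda^+\le3\lambda$, so $b\le6z$. Since $x\cdot z\le12G$, we have $x\cdot b\le72G$.

\medskip\emph{Cost of a game.} In \eqref{eq:game}, the row of $M$ for a pair $i$ is $-12W_i/z_i$, whose blocks have width at most $12Kn$. By Lemma~\ref{lem:frame}(a), a row $(C,u,\pm)$ has $\tO(1)$ entries of size $\tO(n)$, and we treat each as a block. Theorem~\ref{thm:game} applies with $\omega=12/z$ and $\rho=\tO(n)$. Each game takes time $\tO(mn)$.

\medskip\emph{Number of games.} Let $b_t$, $\alpha_t$ and $x_t$ belong to the $t$th game, and let $f_t(\alpha)$ be the maximum of $\Phi_{b_t}$ over $(y,g)$. The function $f_t$ is $\eta$-strongly convex in $\|\cdot\|_1$, and $f_t(\alpha_t)\le\min f_t+\xi$. The bonuses decrease, so $f_{t+1}\ge f_t$. The choice $(y,g)=0$ and the idle index show that $-73\le\min f_t\le e$.

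Suppose that games $t$ and $t+1$ both lead to a call of Theorem~\ref{thm:stars}. Then $x_{t+1}\cdot b_{t+1}>G/8$, whereas part (b) of that theorem gives
\[
x_t\cdot b_{t+1}\le\frac{2\cdot228K_0G}{K}\le\frac G{16}.
\]
Hence $\|\alpha_{t+1}-\alpha_t\|_1\ge1/(16\cdot72)=1/1152$. Strong convexity at the midpoint gives
\[
f_t(\alpha_t)+f_t(\alpha_{t+1})\ge2\min f_t+\frac{\eta}{4\cdot1152^2}=2\min f_t+4\xi .
\]
It follows that $\min f_{t+1}\ge f_t(\alpha_{t+1})-\xi\ge\min f_t+2\xi$. So there are $O(1/\xi)=O(\ln m')$ games.

\medskip\emph{What every game provides.} Let $h'$ be any function that obeys $\C$. Its extension is $1$-Lipschitz. By Lemma~\ref{lem:frame}(b), the maximizer can play $\partial h'$ with $\err=0$, and then $Y=\bar h'/G\in[-1,1]$. The entropy term lies in $[-1/16,0]$, and $\xi\le1/16$. So the computed solution $(\alpha,y,g)$ satisfies
\begin{equation}\label{eq:key}
\frac{\bar h'+Z_V(x)-x\cdot b-x\cdot Dh'}{G}-\frac18\le\Phi_b(\alpha',y,g)\qquad\text{for all }\alpha'.
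\end{equation}
At the idle index, the right side is $Y\le e$. Using $h'=0$ for the first bound below and $Z_V(x)\ge0$ for the second, we obtain
\begin{equation}\label{eq:flow}
Z_V(x)\le76G,\qquad -x\cdot Dh'\le76G\quad\text{for all $h'$ that obey }\C .
\end{equation}

\medskip\emph{The last game.} Here $x\cdot b\le G/8$. Take $h'=h$ in \eqref{eq:key}, and note that $Z_V(x)-x\cdot Dh=Z_{V^*}(x)\ge0$. This yields
\[
\Phi_b(\alpha',y,g)\ge\bar h/G-\tfrac14\ge-\tfrac14\qquad\text{for all }\alpha'.
\]
We use three choices of $\alpha'$. In each, the entropy term is nonpositive and $Y+\frac14<3$.
\begin{enumerate}
\item[(i)] The idle index gives $Y\ge\bar h/G-1/4$.
\item[(ii)] The indices $(C,u,\pm)$ give $\|\err\|_\infty\le1/(4\Gamma Kn)$.
\item[(iii)] Any $\alpha'$ supported on the pairs has $x'\cdot z=12G$, and gives
\[
Z_V(x')-x'\cdot b-x'\cdot Wy\ge-3G=-x'\cdot z/4 .
\]
By homogeneity, the inequality between the outer terms holds for all $x'\ge0$.
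\end{enumerate}

By (ii), $|(Wy-D\hat h)_i|\le\Gamma\lambda_i\|\err\|_\infty\le z_i/4$. With (iii), this gives $Z_V(x')-x'\cdot D\hat h\ge x'\cdot(b-z/2)$. Averaging with $Z_V(x')\ge x'\cdot z$, we get
\[
Z_{V^+}(x')\ge x'\cdot(z/4+b/2)=x'\cdot z^+ .
\]
This is the first condition in \eqref{eq:inv}. In particular, $V^+$ is an upper estimate.

By (i) and (ii), the mean of $\hat h$ is at least $G(Y-1/4)\ge\bar h-G/2$. So the new error $h^+=h-\hat h/2$ has mean at most $\bar h/2+G/4\le G^+$. This is the second condition.

For each $C\in\C$, (ii) gives $\|(\partial\hat h)_C\|_1\le e+(n+1)/(4n)\le4$. Thus $\hat h/4$ and $h^+/3$ obey $\C$, and $h^+$ obeys the old stars with tripled lengths. For any $1$-Lipschitz $\varphi$ with $\varphi(0)=0$, the function $(\varphi\circ h^+)/3$ also obeys $\C$. Applying \eqref{eq:flow} to each earlier game $t$ gives
\[
Z_{V^+}(x_t)=Z_V(x_t)-2x_t\cdot D(\hat h/4)\le228G,\qquad -x_t\cdot D(\varphi\circ h^+)\le228G .
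\]
By Theorem~\ref{thm:stars}(c), $h^+$ obeys all the stars set aside. This is the third condition.

Finally, tripling the lengths divides $\partial h$ by $3$, so $W^+$ is a representation for $\C^+$. Its widths satisfy $\lambda^+=Kn\,b/2\le Kn\,z^+$, which is the fourth condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (the main result)]
Start with $G=n^2H^2$, $V\equiv G$ and $z\equiv nH$. Then $DV-r\ge n^2H-1\ge z$ and $\Omega\ge0$, so $Z_V(x)\ge x\cdot z$. The error satisfies $G-H\le h\le G$. Therefore $\bar h\le G$, and $h$ obeys two stars. The first has a new hub, leaves $\s$ and lengths $nH$. The second has hub $o$, an arbitrary single leaf $s_0$, and length $G$. Write
\[
(Dh)_i=\big[h(s_i)-\gamma\,\E_{s'\sim p}h(s')-(1-\gamma)h(s_0)\big]+(1-\gamma)h(s_0).
\]
The coefficients in the bracket lie in $[-1,1]$ and sum to zero, so the bracket is a block of width $n^2H$ in the first star. The last term is a block of width $n^2H$ in the second. Thus \eqref{eq:inv} holds.

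Run phases until $nG\le\varepsilon/H$. This takes $O(L)$ phases. In each phase, $G$ and every $z_i$ change by a factor between $1/4$ and $4$. They therefore remain moderate, and $x_i\le12G/z_i\le e^{O(L)}$. The constant in this bound does not depend on $K$, so $K_0$ and $\Gamma$ can be fixed in advance. Each length is moderate when created and is tripled $O(L)$ times. Each phase adds $O(nL^2\ln m')$ leaves, so inductively $\ln m'=O(L)$ and there are $O(nL^4)$ leaves. Hence Theorem~\ref{thm:phase} applies to every phase, and the total time is $\tO(mn)$. There are $O(L^4)$ expander decompositions, and we can arrange that all succeed with probability at least $1/2$.

On that event, the final estimate satisfies $0\le V-V^*\le nG\le\varepsilon/H$. Since $V\ge\T V\ge\T V^*=V^*$, we have
\[
0\le V-\T V\le\varepsilon/H .
\]
We check this inequality with one backup, and restart if it fails or if the time bound is exceeded. Once it holds, \eqref{eq:basic} gives the claimed bounds for $V$ and its greedy policy. The bounds on $Q^*$ follow with $Q=r+\gamma\,\E_{s'}V(s')$.
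\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower} (the lower bound)]
Divide the states into three equal sets. States of the first set are absorbing with reward $1$, so their value is $2$. States of the second set are absorbing with reward $0$. Match the states of these two sets in pairs. In the third set, every action has reward $0$ and leads to a uniformly random absorbing state.

For a state $s$ of the third set, an action $a$ and a matched pair, form a variant by moving the mass $3/(2n)$ of $p(\cdot|s,a)$ from the unrewarded state to its partner. This raises $Q^*(s,a)$ by $3/(2n)>\varepsilon$, so no output is correct for both MDPs. On the original MDP, the algorithm must therefore read one of the two altered entries with probability at least $1/3$. There are $n^2|\A|/9$ variants, and they alter disjoint entries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:avg} (average reward)]
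Take $H=(B+1)/\varepsilon$ and $U=\varrho^*H+w-B$. Since $w-B\le0$,
\[
\T U\ge\gamma\varrho^*H+\T_1(w-B)=U .
\]
By \eqref{eq:basic}, $V^*\ge U\ge\varrho^*H-B$. Theorem~\ref{thm:main} gives a policy with $V^\pi\ge\varrho^*H-B-1$. Let $\Pi$ be the Ces\`aro limit of the powers of its transition matrix. Multiplying the policy's Bellman equation by $\Pi$ shows that its average reward is $\Pi V^\pi/H\ge\varrho^*-\varepsilon$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ATK} J. Adamczyk, S. Tiomkin, R. V. Kulkarni. Leveraging prior knowledge in reinforcement learning via double-sided bounds on the value function. arXiv:2302.09676, 2023.
\bibitem{AMTK} J. Adamczyk, V. Makarenko, S. Tiomkin, R. V. Kulkarni. Boosting soft Q-learning by bounding. arXiv:2406.18033, 2024.
\bibitem{AHKS} A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020.
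\bibitem{AP} B. Awerbuch, D. Peleg. Sparse partitions. FOCS, 1990.
\bibitem{BBST} A. Bernstein, J. Blikstad, T. Saranurak, T.-W. Tu. Maximum flow by augmenting paths in $n^{2+o(1)}$ time. FOCS, 2024.
\bibitem{vdB} J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC, 2021.
\bibitem{CKK} M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS, 2018.
\bibitem{CLS} M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. STOC, 2019.
\bibitem{CST} M. B. Cohen, A. Sidford, K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. ITCS, 2021.
\bibitem{Fea} J. Fearnley. Exponential lower bounds for policy iteration. ICALP, 2010.
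\bibitem{JKLS} S. Jiang, M. Kapralov, L. Li, A. Sidford. Generalized flow in nearly-linear time on moderately dense graphs. arXiv:2510.17740, 2025.
\bibitem{JKSW} Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.
\bibitem{KOS} I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026.
\bibitem{LO} G. Lan, Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. Preprint, 2021.
\bibitem{LS} Y. T. Lee, A. Sidford. Efficient inverse maintenance and faster algorithms for linear programming. FOCS, 2015.
\bibitem{LDK} M. L. Littman, T. L. Dean, L. P. Kaelbling. On the complexity of solving Markov decision problems. UAI, 1995.
\bibitem{Mac} J. MacQueen. A modified dynamic programming method for Markovian decision problems. J. Math. Anal. Appl. 14, 1966.
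\bibitem{Nem} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15, 2004.
\bibitem{Por} E. L. Porteus. Some bounds for discounted sequential decision processes. Management Science 18, 1971.
\bibitem{RGHZL} V. Rozho\v{n}, C. Grunau, B. Haeupler, G. Zuzic, J. Li. Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates. STOC, 2022.
\bibitem{SW} T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA, 2019.
\bibitem{She} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 2017.
\bibitem{SWWY} A. Sidford, M. Wang, X. Wu, Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. SODA, 2018.
\bibitem{TMM} Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.
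\bibitem{Sta} G. Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. Ann. Inst. Fourier 15, 1965.
\bibitem{WWY} J. Wang, M. Wang, L. F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. Preprint, 2022.
\bibitem{Ye} Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. Math. Oper. Res. 36, 2011.
\bibitem{ZY} H. Zhong, Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.
\end{thebibliography}

\end{document}
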